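\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,babel}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large \textbf{On the Cost of Sequential Monte Carlo for Deterministic Chaos:\\[2pt]
Subexponential Posterior Sampling under Lyapunov Regularity}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the posterior distribution of the initial condition of a deterministic dynamical system, given observations up to time $n$ that have Gaussian errors and are drawn from the model. Under chaotic dynamics this distribution can live on exponentially small sets. We show that $e^{o(n)}$ particles nevertheless suffice to sample it in total variation and to estimate its normalising constant with small relative error. The dynamics must be bounded, $C^2$ and contracting outside finitely many modes, the prior must have a regular density on those modes, and the volume growth rates along the true orbit must converge. No hyperbolicity, mixing or observability is required. For the two-dimensional Navier--Stokes equations with a Gaussian prior, at any viscosity, we prove the convergence of the growth rates for almost every sequence of arbitrarily small known kicks acting on sufficiently many modes. For the classical Lorenz system, with a regular prior in the basin of the attractor, polynomially many particles suffice. By contrast, adaptive SMC samplers with tuned Gaussian moves need exponentially many proposals when independent orbits are exponentially distinguishable and the tuned variances stay above $e^{-o(n)}$.
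\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) methods are useful for long data records because, in stable models, the number of particles need only grow linearly with the number of observations \cite{cerou}. Beskos, Jasra, Kantas and Thi\'ery \cite{bjkt} proved that a sampler which tunes its invariant Markov kernels on its own particles has the asymptotic variance of the ideally tuned, or \emph{perfect}, sampler. Their main application, taken from \cite{kantas}, is inference for the initial condition of the Navier--Stokes equations. It lies outside their assumptions, but their experiments suggest that the variance of the normalising constant estimate grows linearly there too. This leaves open how the cost of such a problem really depends on the time horizon.

The difficulty is that the dynamics carry no noise. If they are chaotic, the likelihood varies on scales that are exponentially small in $n$. This has been seen as an obstacle to exact inference since the work of Berliner \cite{berliner}; see also \cite{fasiolo}. Complexity bounds for SMC samplers \cite{lefay,marion} take the mixing of the kernels as an input, and so do not settle the matter. Filter stability is known for uniformly hyperbolic maps \cite{oljaca}, and there are guarantees for optimisation methods over a fixed time window with small noise or frequent observations \cite{paulin}. In practice one adds artificial noise, as with the roughening of \cite{gordon}, or works with pseudo-orbits \cite{deleeuw,du}. We are not aware of a published subexponential bound for the full posterior of a general smooth system, nor of a polynomial one for the Lorenz equations.

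The point of this article is that the rate of expansion does not determine the cost. The cost can be bounded in terms of the amount by which the logarithmic expansion of volumes \emph{fails to be additive} along the true orbit, and for typical orbits this amount is $o(n)$.

\subsection{Results and Structure}

Our algorithm runs a particle filter with a small artificial noise and then moves one sampled path onto an exact orbit. Its error is always measured against the posterior of the noiseless model, and is averaged over data drawn from that model. The upper bounds assume bounded $C^2$ dynamics that contract all but finitely many modes, and a prior with a regular density on these modes.

\begin{itemize}
\item Theorem \ref{thm:main} bounds the number of particles by a polynomial in $n$ and in a condition number $\kappa_n$ of the true orbit.
\item Theorem \ref{thm:subexp} shows that $e^{o(n)}$ particles suffice if the true orbit is almost surely \emph{regular}, meaning that its volume growth rates converge. Any number of positive or zero Lyapunov exponents is allowed. Regularity holds almost everywhere for every invariant probability measure, so it is automatic for volume-preserving systems on bounded invariant regions.
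\item Theorem \ref{thm:ns} treats the infinite-dimensional Navier--Stokes problem of \cite{bjkt}. With steady forcing, regularity remains an assumption. After adding arbitrarily small known kicks on sufficiently many modes, it holds for almost every sequence of kicks, and the bound $e^{o(n)}$ needs no hypothesis on the dynamics.
\item Theorem \ref{thm:lorenz} gives a polynomial bound for the classical Lorenz system with a prior in the basin of the attractor. The parameters may also be unknown, within a neighbourhood of their classical values.
\item Theorem \ref{thm:lower} shows that samplers of the type used in \cite{bjkt} need exponentially many proposals, provided that independent orbits are exponentially distinguishable and the tuned variances are at least $e^{-o(n)}$. We verify the first condition for the logistic map, but not for Navier--Stokes or Lorenz.
\end{itemize}

Some condition on the orbits is needed: Proposition \ref{prop:black} gives an exponential worst-case lower bound for all black-box algorithms over time-dependent dynamics.

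Section \ref{sec:algo} defines the algorithm and Section \ref{sec:ex} the examples. Section \ref{sec:bound} contains the non-asymptotic bound, Section \ref{sec:reg} the study of regular orbits, and Section \ref{sec:lower} the lower bounds. The assumptions are verified for the examples in Section \ref{sec:app}, and Section \ref{sec:summ} lists open questions. One proof is placed in the appendix.

\section{Algorithm and Notations}\label{sec:algo}

\subsection{Notations and definitions}

Let $H$ be a separable real Hilbert space, possibly of finite dimension. Finite products of such spaces carry the $\ell^2$ norm $|\cdot|$. We fix an orthogonal projection $P$ onto a subspace $F$ of dimension $m<\infty$ and set $Q=I-P$. The $i$-th exterior power $\wedge^iA$ of an operator has norm $s_1(A)\cdots s_i(A)$, where $s_1\ge s_2\ge\cdots$ are the singular values; $\|\wedge^0A\|=1$. Total variation distances take values in $[0,1]$.

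Given maps $T_k:H\to H$ and $h:H\to\R^{d_y}$, and a prior $\mu$, the model is
\begin{equation}\label{eq:model}
u_0=u\sim\mu\ ;\qquad u_k=T_k(u_{k-1})\ ;\qquad Y_k=h(u_k)+\zeta_k\ ,\quad 0\le k\le n\ .
\end{equation}
The $\zeta_k$ are independent standard Gaussian vectors, with density $\phi$; any other noise level can be absorbed in $h$. The likelihood, normalising constant and posterior are
\[
\ell(y\mid u)=\prod_{k=0}^n\phi(y_k-h(u_k))\ ;\qquad Z(y)=\int \ell(y\mid u)\,\mu(du)\ ;\qquad \eta_n(du)=\frac{\ell(y\mid u)}{Z(y)}\,\mu(du)\ .
\]
An algorithm receives $y$ and returns a point $\hat U$ and a number $\hat Z$. Its error is
\[
\Err=\E\,\big\|\Law(\hat U\mid Y)-\eta_n\big\|_{\TV}+\E\,\big|\hat Z/Z(Y)-1\big|\ .
\]
Equivalently,
\begin{equation}\label{eq:err}
\Err=\big\|\Law(\hat U,Y)-\Law(u,Y)\big\|_{\TV}+\int\E\,|\hat Z(y)-Z(y)|\,dy\ .
\end{equation}
If the law of $(u,Y)$ is changed by $\Delta$ in total variation and the algorithm is kept, each term in \eqref{eq:err} changes by at most $2\Delta$. Hence $\Err$ changes by at most $4\Delta$.

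We write $A_k=DT_k(u_{k-1})$ and $A_{k,l}=A_l\cdots A_{k+1}$, with $A_{k,k}=I$.

\begin{definition}
The condition number $\kappa_n(u)$ is the smallest constant such that, for every $r\in F^n$, the equations
\begin{equation}\label{eq:lin}
v_0\in F\ ;\qquad v_k=A_kv_{k-1}+r_k\ ,\quad 1\le k\le n\ ,
\end{equation}
have a solution with $|v|\le\kappa_n(u)\,|r|$.
\end{definition}

Since $v_0$ is free, expanding directions can be solved for backwards in time, and expansion alone does not make $\kappa_n$ large. Quantities of this kind are classical in finite-time shadowing \cite{chow}.

\subsection{SMC Algorithm}

The algorithm has parameters $\sigma\in(0,1]$, $K\ge1$ and $N\ge1$. It uses the auxiliary model
\begin{equation}\label{eq:aux}
X_0\sim\mu\ ;\qquad X_k=T_k(X_{k-1})+\sigma\xi_k\ ;\qquad Y^\sigma_k=h(X_k)+\zeta_k\ ,
\end{equation}
where the $\xi_k$ are independent and uniform on the unit ball of $F$. A path $x$ of this chain is determined by $z=Qx_0$ and $p=(Px_0,\dots,Px_n)\in F^{n+1}$, through
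\begin{equation}\label{eq:slave}
x_0=p_0+z\ ;\qquad x_k=p_k+QT_k(x_{k-1})\ .
\end{equation}
For fixed $z$, define the residual map $\Phi:F^{n+1}\to F^n$ by $\Phi(p)_k=p_k-PT_k(x_{k-1})$. Its zeros are the exact orbits. The derivative of $p\mapsto(p_0,\Phi(p))$ is block triangular with identity diagonal, and this map is a diffeomorphism with unit Jacobian. In particular $D\Phi$ is onto, with pseudo-inverse $D\Phi^+=D\Phi^\top(D\Phi\,D\Phi^\top)^{-1}$. Put $V_r(p)=D\Phi(p)^+r$.

Given a path $x$ with coordinates $(z,p)$, set $r=\Phi(p)$ and solve
\begin{equation}\label{eq:ode}
\dot p(s)=-V_r(p(s))\ ,\qquad p(0)=p\ ,\quad 0\le s\le1\ .
\end{equation}
Then $\Phi(p(s))=(1-s)r$, so $p(1)$ describes an exact orbit. If the solution exists and $\|D\Phi^+\|\le2K$ along it, let $\Pi(x)=p_0(1)+z$. Otherwise let $\Pi(x)$ be a failure symbol outside $H$.

The algorithm is as follows.
\begin{enumerate}
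\item Run the bootstrap particle filter for \eqref{eq:aux} on the data $y$, with $N$ particles, potentials $G_k(x)=\phi(y_k-h(x))$ and multinomial resampling at each step. With $\nu_k^N$ the empirical measure at time $k$ before weighting, set $Z_l^N=\prod_{k=0}^l\nu_k^N(G_k)$.
\item Select one final particle with probability proportional to $G_n$, and let $\hat X$ be its ancestral path.
\item Return $\hat Z=Z_n^N$ and $\hat U=\Pi(\hat X)$.
\end{enumerate}

\begin{rem}
We work in exact arithmetic. The cost is $N(n+1)$ evaluations of the dynamics and of $h$, plus one solution of \eqref{eq:ode}, which has dimension $m(n+1)$ and is treated as exact. For the parameters used below its vector field has derivative of norm at most $1$ along successful solutions, so it has no exponential sensitivity. It is needed only to output an initial condition. The estimate $\hat Z$ does not use it, and on success $\hat X$ is already within $3K\sigma\sqrt n$ of the whole orbit of $\hat U$.
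\end{rem}

\section{Motivating Examples}\label{sec:ex}

\subsection{The Navier--Stokes Equations}\label{sec:exns}

Let $H$ be the space of square-integrable, divergence-free, mean-zero vector fields on the two-dimensional torus of side $2\pi$. Let $\Psi$ be the time-$\delta$ map of
\[
\partial_tv-\nu\Delta v+(v\cdot\nabla)v=f-\nabla\mathfrak p\ ,\qquad\nabla\cdot v=0\ ,
\]
where $\nu>0$ and $f\in H$ is smooth and steady. As in \cite{bjkt}, the prior is centred Gaussian with covariance a positive multiple of $\mathcal A^{-\alpha}$, where $\mathcal A$ is the Stokes operator and $\alpha>1$. The vector $h(x)$ lists the values of $\Psi(x)$ at finitely many points, divided by the noise level. We take $T_k(x)=\Psi(x)+\chi_k$, where the kicks $\chi_k$ are \emph{known} vectors. The dynamics are therefore deterministic, and $\chi_k\equiv0$ is the model of \cite{bjkt}.

\subsection{Low-Dimensional Chaos}

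In the Lorenz example $H=F=\R^3$, $h$ is any Lipschitz function, and $T_k$ is the time-$\delta$ map of
\[
\dot a=10(b-a)\ ,\qquad\dot b=28a-b-ac\ ,\qquad\dot c=ab-\tfrac83c\ .
\]
In the logistic example $H=F=\R$, $T_k(x)=1-2x^2$, the prior is uniform on $[-1,1]$, and $h(x)=x/s$ for a noise level $s>0$.

\section{A Non-Asymptotic Error Bound}\label{sec:bound}

\subsection{Assumptions}

We suppose that the following hold for some $L\ge1$.
\begin{itemize}
\item[({\bf A1})] Each $T_k$ is $C^2$. On all of $H$, the quantities $|T_k|$, $\|DT_k\|$, $\|D^2T_k\|$ and $|h|$ are at most $L$, the function $h$ is $L$-Lipschitz, and $\|Q\,DT_k\|\le1/4$.
\item[({\bf A2})] Under $\mu$, the variables $Pu$ and $Qu$ are independent. The variable $Pu$ has a density $\pi$ such that $\pi_t(a):=\inf_{|a'-a|\le t}\pi(a')$ satisfies $\int\pi_t\ge1-Lt$ for all $t>0$.
\end{itemize}
In finite dimension one can take $Q=0$. When the orbits are bounded, the global bounds in (A1) are obtained by cutting off $T_k$ and $h$ outside a large ball, and we do so in the examples. Condition (A2) holds for Gaussian densities, for compactly supported Lipschitz densities, and for uniform densities on boxes. In this section $C$ and $D$ depend only on $(L,m,d_y)$.

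\subsection{Main Estimate}

\begin{theorem}\label{thm:main}
Assume (A1--2). For all $n,N,K\ge1$ and $\sigma\in(0,1]$,
\[
\Err\le4\,\mu(\kappa_n>K)+C\,K^2n^{3/2}\sigma+C\,\Big(\frac{n\,\sigma^{-D}}{N}\Big)^{1/2}\ .
\]
\end{theorem}

Taking $\sigma$ proportional to $\eps K^{-2}n^{-3/2}$ gives the following.

\begin{cor}\label{cor:poly}
Assume (A1--2). For $\eps\in(0,1)$, one has $\Err\le4\,\mu(\kappa_n>K)+\eps$ with $N\le(2nK/\eps)^{C}$ particles.
\end{cor}

The proof rests on two estimates. The first compares the two models and the second controls the particle filter.

\subsection{Shadowing in Total Variation}

It is not enough to know that a noisy path is close to \emph{some} orbit, since shadowing orbits can be statistically atypical \cite{chandra}; see also the notion of weak shadowing in \cite{tupper}. We need the law of the shadowing initial condition to be close to the prior.

\begin{prop}\label{prop:shadow}
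Assume (A1--2). Then
\[
\big\|\Law(\Pi(X),Y^\sigma)-\Law(u,Y)\big\|_{\TV}\le\mu(\kappa_n>K)+CK^2n^{3/2}\sigma\ .
\]
\end{prop}

\begin{proof}
Put $L_2=5L^2$ and $t=2K\sigma\sqrt n$. We may assume that $8L_2K^2\sigma\sqrt n\le1$, as the bound is otherwise trivial. Condition on $z=QX_0$ and $r=\sigma(\xi_1,\dots,\xi_n)$. Then $|r|\le\sigma\sqrt n$, and $PX_0$ still has density $\pi$.

\emph{Derivative bounds.} By \eqref{eq:slave}, the derivative $v$ of the path in a direction $w\in F^{n+1}$ satisfies $v_0=w_0$ and $v_k=w_k+Q\,DT_k\,v_{k-1}$. Thus $|v|\le\frac43|w|$. Differentiating in a second direction $w'$ gives
\[
v''_0=0\ ;\qquad v''_k=Q\,DT_k\,v''_{k-1}+Q\,D^2T_k[v_{k-1},v'_{k-1}]\ ,
\]
so $|v''|\le(\frac43)^3L|w||w'|$. It follows that $\|D^2\Phi\|\le(\frac43)^3L^2+(\frac43)^2L\le L_2$. Hence the smallest singular value $1/\|D\Phi^+\|$ is an $L_2$-Lipschitz function of $p$. For a surjective matrix $M$,
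\[
d(M^+)=-M^+(dM)M^++(I-M^+M)(dM)^\top(MM^\top)^{-1}\ .
\]
Consequently,
\begin{equation}\label{eq:DV}
\|DV_r\|\le8L_2K^2\sigma\sqrt n\qquad\text{wherever }\|D\Phi^+\|\le2K\ .
\end{equation}

\emph{The flow.} Let $\mathcal G=\{a\in F:\kappa_n(a+z)\le K\}$ and take $a\in\mathcal G$. At the exact orbit of $a+z$, every solution $v$ of \eqref{eq:lin} gives a solution $w=(Pv_k)_k$ of $D\Phi\,w=r$. So $\|D\Phi^+\|\le K$ there. Within distance $t$ of that point, the smallest singular value is at least $1/K-L_2t\ge3/(4K)$, and the speed $|V_r|$ is less than $t$. The flow of $+V_r$ from that point therefore exists up to time $1$ and stays within distance $t$. It ends at a path with residual $r$; call its initial coordinate $\psi(a)$. We have $|\psi(a)-a|\le t$, and $\Pi$ maps this path back to $a+z$. In particular $\psi$ is injective on $\mathcal G$.

\emph{The Jacobian.} The map $\psi$ is $C^1$ near $\mathcal G$. In the unit-Jacobian coordinates $(p_0,\Phi)$, the time-one flow acts on the second coordinate as the translation by $r$. So $\det D\psi(a)$ equals the Jacobian of the whole flow. By Liouville's formula and \eqref{eq:DV},
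\[
\det D\psi(a)=\exp\Big(\int_0^1\operatorname{div}V_r\,ds\Big)\ge e^{-b}\ ,\qquad b:=8m(n+1)L_2K^2\sigma\sqrt n\ .
\]
The change of variables $PX_0=\psi(a)$ shows that the conditional law of $\Pi(X)-z$ dominates $e^{-b}\pi_t(a)1_{\mathcal G}(a)\,da$. The law of $Pu$ dominates the same measure.

\emph{The observations.} On this common part, the noisy path is within $\frac43t$ of the orbit. The two Gaussian laws of the data then have means within $\frac43Lt$, and are within $Lt$ in total variation. Averaging over $(z,r)$ and using (A2), the distance between the joint laws is at most $\mu(\kappa_n>K)+b+2Lt$.
\end{proof}

\subsection{A Variance Bound without Mixing}

For $k\le l$, let $f_{k,l}(x)$ be the density of $Y^\sigma_{k:l}$ at $y_{k:l}$ given $X_k=x$. Put $\bar f_{k,l}=\sup_{x\in H}f_{k,l}(x)$, a lower semi-continuous function of $y_{k:l}$. Its integral is the normalising sum of universal coding \cite{shtarkov}. We bound it by a covering argument of the type introduced in \cite{lady}.

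\begin{lem}\label{lem:S}
Assume (A1). For all $k\le l$ we have $\int\bar f_{k,l}\,dy_{k:l}\le S:=C\sigma^{-D}$.
\end{lem}

\begin{proof}
Take $k=0$ without loss of generality. Let $\phi_t(w)=\sup_{|e|\le t}\phi(w+e)$, and note that $\int\phi_t\le1+Ct$ for $t\le L$.

First restrict the supremum to a ball with centre $x'$ and radius $\sigma$. For $x$ in this ball and $p_1,\dots,p_l\in F$, let $x_j$ and $x'_j$ be the paths \eqref{eq:slave} from $x$ and $x'$ with these same low modes. Then $|x_j-x'_j|\le4^{-j}\sigma$. With $c_m$ the volume of the unit ball of $F$,
\[
f_{0,l}(x)\le\int\prod_{j=1}^l\frac{1\{|p_j-PT_j(x'_{j-1})|\le\sigma(1+4^{1-j}L)\}}{c_m\sigma^m}\;\prod_{j=0}^l\phi_{4^{-j}L}\big(y_j-h(x'_j)\big)\,dp_{1:l}\ .
\]
The right side does not depend on $x$. Integrating it over $y$, and then over $p_l,\dots,p_1$ in that order, gives at most $\prod_{j\ge1}(1+4^{1-j}L)^m\prod_{j\ge0}(1+C4^{-j})\le C$.

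Next, suppose that $X_{j-1}$ lies in a ball with centre $x'$ and radius $a\ge\sigma$. Then $X_j-T_j(x')$ has low modes of norm at most $(L+1)a$ and high modes of norm at most $a/4$. Its possible values are covered by $(8L+9)^m$ balls of radius $a/2$. Also $|X_1|\le L+1$ for every $X_0$. Hence, at time $j_0=1+\lceil\log_2((L+1)/\sigma)\rceil$, the set $\mathcal R$ of all possible values of $X_{j_0}$ is covered by $C^{j_0}$ balls of radius $\sigma$. For $l\ge j_0$,
\[
\bar f_{0,l}\le\prod_{j<j_0}\phi_L(y_j)\;\sup_{x\in\mathcal R}f_{j_0,l}(x)\ ,
\]
and the integral of the right side is at most $C^{j_0}\le C\sigma^{-D}$. For $l<j_0$, use $\bar f_{0,l}\le\prod_{j\le l}\phi_L(y_j)$.
\end{proof}

Write $Z_l^\sigma$ for the density of $Y^\sigma_{0:l}$ at $y_{0:l}$, with $Z^\sigma_{-1}=Z^N_{-1}=1$. The next lemma integrates a second-moment expansion, in the spirit of \cite{cerou}, over the data.

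\begin{lem}\label{lem:var}
Assume (A1). If the data are drawn from \eqref{eq:aux}, then $\E[(Z_n^N/Z_n^\sigma)^2]\le(1+S/N)^{n+1}$.
\end{lem}

\begin{proof}
Fix $y$, let $(\mathcal F_k)$ be the filtration of the particles, and put $b_l=\E[Z_l^NZ_n^N]$. We use the standard identities \cite{delmoral}
\[
\E[Z_l^N]=Z_l^\sigma\ ;\qquad\E[Z_l^N\mid\mathcal F_k]=Z_{k-1}^N\,\nu_k^N(f_{k,l})\ ,\quad 0\le k\le l\ .
\]
Given $\mathcal F_{k-1}$, the particles at time $k$ are i.i.d. The conditional covariance of $\E[Z_l^N\mid\mathcal F_k]$ and $\E[Z_n^N\mid\mathcal F_k]$ is therefore at most
\[
\frac{(Z_{k-1}^N)^2}{N}\,\E\big[\nu_k^N(f_{k,l}f_{k,n})\mid\mathcal F_{k-1}\big]\le\frac{\bar f_{k,l}}N\,Z_{k-1}^N\,\E[Z_n^N\mid\mathcal F_{k-1}]\ .
\]
Summing over the martingale increments gives $b_l\le Z_l^\sigma Z_n^\sigma+N^{-1}\sum_{k=0}^l\bar f_{k,l}\,b_{k-1}$. By induction $b_l\le a_lZ_n^\sigma$, where
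\[
a_{-1}=1\ ;\qquad a_l=Z_l^\sigma+\frac1N\sum_{k=0}^l\bar f_{k,l}\,a_{k-1}\ .
\]
Now $a_{k-1}$ depends only on $y_{0:k-1}$, and $\bar f_{k,l}$ only on $y_{k:l}$. By Lemma \ref{lem:S}, the integrals $\alpha_l=\int a_l\,dy_{0:l}$ satisfy $\alpha_l\le1+(S/N)\sum_{k=0}^l\alpha_{k-1}$, with $\alpha_{-1}=1$. Hence $\alpha_n\le(1+S/N)^{n+1}$. The expectation in the statement equals $\int(b_n/Z_n^\sigma)\,dy\le\alpha_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first the problem in which $(u,Y)$ is replaced by $(\Pi(X),Y^\sigma)$. For fixed $y$ and bounded $g$, unbiasedness on path space \cite{delmoral} reads $\E[Z_n^Ng(\hat X)]=Z_n^\sigma\,\E[g(X)\mid Y^\sigma=y]$. The law of $\hat X$ is thus within $\frac12\E|Z_n^N/Z_n^\sigma-1|$ of the conditional law of $X$, and applying $\Pi$ does not increase this distance. By Lemma \ref{lem:var}, the error for this problem is at most
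\[
\tfrac32\min\Big\{2,\big[(1+S/N)^{n+1}-1\big]^{1/2}\Big\}\le C(nS/N)^{1/2}\ .
\]
Proposition \ref{prop:shadow} and the observation after \eqref{eq:err} transfer the bound to the model \eqref{eq:model}.
\end{proof}

\section{Subexponential Cost for Regular Orbits}\label{sec:reg}

\subsection{Assumptions and Main Result}

For a bounded sequence $(A_k)_{k\ge1}$ of compact operators, put $w_i(k,l)=\log\|\wedge^iA_{k,l}\|$. Terms written $o(l)$ are uniform over $0\le k\le l$.

\begin{definition}
The sequence is \emph{regular} if there are an integer $q\ge0$ and numbers $\lambda\ge0$, $\gamma>0$ such that:
\begin{itemize}
\item[(R1)] $w_i(k,l)\le\lambda(l-k)+o(l)$ for each $i$, and, if $q\ge1$, $w_{q-1}(k,l)\le(\lambda-\gamma)(l-k)+o(l)$;
\item[(R2)] $w_q(0,l)\ge\lambda l-o(l)$.
\end{itemize}
A point $u$ is regular if the operators $DT_k(u_{k-1})$ are compact and form a regular sequence.
\end{definition}

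Here $q$ is the number of positive Lyapunov exponents and $\lambda$ is their sum. Zero exponents are allowed. We also need to be able to enlarge $F$.

\begin{itemize}
\item[({\bf A3})] There are finite-rank orthogonal projections $P_j$, converging strongly to $I$, such that (A1--2) hold for each $P=P_j$ with some constant $L_j$.
\end{itemize}
In finite dimension this is just (A1--2) with $P=I$.

\begin{theorem}\label{thm:subexp}
Assume (A3). For every $\eps>0$ there are a projection $P_j$ and parameters $(\sigma_n,K_n,N_n)$, not depending on the data, such that $\log N_n=o(n)$ and
\[
\limsup_{n\to\infty}\Err\le4\,\mu(u\text{ is not regular})+\eps\ .
\]
\end{theorem}

The main step is to express the size of a solution of \eqref{eq:lin} as a ratio of volumes, in which the exponential growth cancels.

\begin{lem}\label{lem:det}
Let $\lambda,\omega\ge0$. Suppose that $w_i(k,l)\le\lambda(l-k)+\omega$ for $0\le k\le l\le n$ and $i\le m+1$, and that $\|\wedge^q(A_{0,n}P)\|\ge e^{\lambda n-\omega}$ for some $q$. Then
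\[
\kappa_n\le\big(2(n+1)e^\omega\big)^{2m+3}\ .
\]
\end{lem}

\begin{proof}
Define $O_{k,l}:H\to H^{l-k+1}$ by $O_{k,l}v=(A_{k,j}v)_{k\le j\le l}$. We claim that
\begin{equation}\label{eq:O}
\|\wedge^iO_{k,l}\|\le\big((n+1)e^\omega\big)^i\,e^{\lambda(l-k)}\ ,\qquad i\le m+1\ .
\end{equation}
The left side is the supremum of $|O_{k,l}^*g^1\wedge\dots\wedge O_{k,l}^*g^i|$ over unit vectors $g^1,\dots,g^i$, and $O_{k,l}^*g=\sum_jA_{k,j}^*g_j$. Expanding gives at most $(n+1)^i$ terms. Up to sign, each has the form $A_{k,j_1}^*e_1\wedge\dots\wedge A_{k,j_i}^*e_i$, with $j_1\le\dots\le j_i$ and all $|e_a|\le1$. Factor out $\wedge^iA_{k,j_1}^*$, discard $e_1$, and repeat. The norm of the term is at most
\[
\|\wedge^iA_{k,j_1}\|\,\|\wedge^{i-1}A_{j_1,j_2}\|\cdots\|A_{j_{i-1},j_i}\|\le e^{\lambda(l-k)+i\omega}\ ,
\]
which proves \eqref{eq:O}.

Consider a residual equal to a unit vector $e$ at one time $k\in\{1,\dots,n\}$, and zero at other times. Define $R:F\oplus\R\to H^{n+1}$ by
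\[
R(v_0,t)=\big(O_{0,k-1}v_0,\;O_{k,n}(A_{0,k}v_0+te)\big)\ .
\]
The solutions of \eqref{eq:lin} are the vectors $R(v_0,1)$, and $R(v_0,0)=O_{0,n}v_0$. The least norm of a solution is the distance from $R(0,1)$ to $O_{0,n}F$, which is the ratio
\[
\|\wedge^{m+1}R\|\;\big/\;\|\wedge^m(O_{0,n}|_F)\|\ .
\]
We can write $R=(I\oplus O_{k,n})\,E\,(O_{0,k}|_F\oplus1)$, where $E(v_0,\dots,v_k,t)=(v_0,\dots,v_{k-1},v_k+te)$ has norm at most $\sqrt2$. Since $\|\wedge^{m+1}(I\oplus O_{k,n})\|\le\max_{i\le m+1}\|\wedge^iO_{k,n}\|$, the numerator is at most $2^{(m+1)/2}((n+1)e^\omega)^{2m+1}e^{\lambda n}$ by \eqref{eq:O}.

For the denominator, $|O_{0,n}v|^2\ge|v|^2+|A_{0,n}v|^2$ gives
\[
\|\wedge^m(O_{0,n}|_F)\|^2\ge\prod_{i=1}^m\big(1+s_i(A_{0,n}P)^2\big)\ge\|\wedge^q(A_{0,n}P)\|^2\ge e^{2(\lambda n-\omega)}\ .
\]
The ratio is therefore at most $(2(n+1)e^\omega)^{2m+2}$. Superposing the solutions for the $n$ times costs a factor $\sqrt n$.
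\end{proof}

The next lemma, and Lemma \ref{lem:pert} below, are versions of familiar facts from multiplicative ergodic theory \cite{ruelle}. We prove the forms that we use.

\begin{lem}\label{lem:dir}
Let $(A_k)$ be regular with $q\ge1$, and put $B_{k,l}=\wedge^qA_{k,l}$. Then $w_q(k,l)=\lambda(l-k)+o(l)$. There are unit vectors $e_k\in\wedge^qH$ and an integer $l_0$ such that, for every bounded operator $R$ on $\wedge^qH$ and $l\ge\max(2k,l_0)$,
\begin{equation}\label{eq:dir}
\Big|\,\frac{\|B_{k,l}R\|}{\|B_{k,l}\|}-|R^*e_k|\,\Big|\le\|R\|\,e^{-\gamma l/3}\ .
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from (R1), (R2) and $w_q(k,l)\ge w_q(0,l)-w_q(0,k)$. For $l\ge2k$ it gives
\[
\frac{s_2(B_{k,l})}{s_1(B_{k,l})}=\frac{s_{q+1}(A_{k,l})}{s_q(A_{k,l})}=e^{(w_{q+1}+w_{q-1}-2w_q)(k,l)}\le e^{-\gamma l/2+o(l)}\ .
\]
Let $e_{k,l}$ be a top right singular vector of $B_{k,l}$, and $E_{k,l}$ the projection onto it. Then
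\[
|(I-E_{k,l})e_{k,l+1}|\le\frac{\|B_{k,l+1}(I-E_{k,l})\|}{\|B_{k,l+1}\|}\le\frac{C\,s_2(B_{k,l})}{\|B_{k,l+1}\|}\le e^{-\gamma l/2+o(l)}\ .
\]
With suitable signs, $e_{k,l}$ converges to a unit vector $e_k$, and $|e_{k,l}-e_k|\le e^{-\gamma l/2+o(l)}$. Finally, $\|B_{k,l}E_{k,l}R\|=\|B_{k,l}\|\,|R^*e_{k,l}|$ and $\|B_{k,l}(I-E_{k,l})\|=s_2(B_{k,l})$. These give \eqref{eq:dir}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subexp}]
Let $u$ be regular. If $q\ge1$, then $(\wedge^qP_j)e_0\ne0$ for all large $j$, and \eqref{eq:dir} gives $\|\wedge^q(A_{0,n}P_j)\|\ge e^{\lambda n-o(n)}$. If $q=0$, then $\lambda=0$ and the same bound is trivial. By Lemma \ref{lem:det}, $\kappa_n(u)\le e^{o(n)}$ when $P=P_j$, for all large $j$.

Fix $j$ so that this holds for all regular $u$ outside a set of probability $\eps/16$. By Egorov's theorem there is a deterministic sequence $K_n=e^{o(n)}$, $K_n\ge1$, with
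\[
\limsup_{n\to\infty}\mu(\kappa_n>K_n)\le\mu(u\text{ is not regular})+\eps/8\ .
\]
Now apply Corollary \ref{cor:poly} with $\eps/2$.
\end{proof}

\subsection{Typical Orbits Are Regular}

\begin{prop}\label{prop:stat}
A stationary sequence of compact operators with $\|A_k\|\le L$ and $\|QA_k\|\le1/4$ is almost surely regular.
\end{prop}

\begin{proof}
By ergodic decomposition we may assume ergodicity. Kingman's theorem gives constants $\Lambda_i=\lim_lw_i(0,l)/l=\inf_l\E[w_i(0,l)]/l\in[-\infty,\infty)$. We have $\Lambda_0=0$, and $\Lambda_i\to-\infty$ since $s_{m+1}(A_k)\le1/4$. Let $\lambda=\max_i\Lambda_i$ and let $q$ be the smallest maximiser. Then (R2) holds. If $q\ge1$, choose $\gamma>0$ with $\Lambda_{q-1}\le\lambda-\gamma$.

For (R1), take any real $a>\Lambda_i$ and an integer $b$ with $\E[w_i(0,b)]<ab$. Truncating from below gives a bounded stationary ergodic sequence $g_j\ge w_i(j,j+b)$ with $\E[g_0]\le ab$. Cut $[k,l]$ into blocks of length $b$, use subadditivity, and average over the $b$ possible offsets. With Birkhoff's theorem, this gives
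\[
w_i(k,l)\le\frac1b\sum_{j=k}^{l-1}g_j+O(1)\le a(l-k)+o(l)\ .
\]
Letting $a$ decrease to $\lambda$, or to $\lambda-\gamma$ when $i=q-1$, proves (R1).
\end{proof}

\begin{cor}
Assume (A1--2) with $H=F$ and $T_k\equiv T$. If $\mu$ is absolutely continuous with respect to a $T$-invariant probability measure, then any fixed accuracy is reached with $e^{o(n)}$ particles.
\end{cor}

This covers volume-preserving systems on bounded invariant regions, whatever their ergodic properties. For dissipative systems the prior is usually singular with respect to the invariant measures. We overcome this by a small random perturbation of the problem, in the spirit of smoothed analysis \cite{spielman}.

\begin{lem}\label{lem:pert}
Let $(A_k)$ be regular.
\begin{itemize}
\item[(a)] Deleting finitely many initial terms preserves regularity. So does inserting at the start finitely many compact operators with dense range.
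\item[(b)] If the $A'_k$ are compact with dense range, and $\|A'_k-A_k\|\le C\theta^k$ for some $\theta\in(0,1)$, then $(A'_k)$ is regular.
\end{itemize}
\end{lem}

\begin{proof}
When $q=0$, condition (R2) is trivial, so we assume $q\ge1$ when checking it.

(a) Condition (R1) is unaffected, and (R2) survives deletion by submultiplicativity. For insertion, apply \eqref{eq:dir} with $k=0$ and $R$ the $q$-th exterior power of the inserted product. This operator has dense range, so $R^*e_0\neq0$.

(b) Fix $i$, and let $a$ be the corresponding rate in (R1). Expanding the product of the $\wedge^iA'_j$ around the $\wedge^iA_j$ gives
\[
\|\wedge^iA'_{k,l}\|\le e^{a(l-k)+o(l)}\prod_{j=k+1}^l\big(1+\theta^je^{o(l)}\big)\ .
\]
For $k\ge\eps l$ the product tends to $1$. For smaller $k$, bounding the first $\lceil\eps l\rceil-k$ operators trivially loses a factor $Ce^{C\eps l}$. As $\eps>0$ is arbitrary, (R1) holds for $(A'_k)$.

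For (R2), we first show that
\begin{equation}\label{eq:ratio}
\|B_{0,n}\|\big/\|B_{j,n}\|\ge e^{\lambda j-o(j)}\qquad\text{uniformly over }n\ge j\ .
\end{equation}
For $n\le2j$ this follows from the first claim of Lemma \ref{lem:dir}. For $n>2j$ and large $j$, apply \eqref{eq:dir} with $R=B_{0,j}$. The ratio differs from its value at $n=2j$ by at most $2\|B_{0,j}\|e^{-2\gamma j/3}$, which is negligible. This proves \eqref{eq:ratio}.

Now use the telescoping identity
\[
B'_{\tau,n}-B_{\tau,n}=\sum_{j=\tau+1}^nB_{j,n}\,(\wedge^qA'_j-\wedge^qA_j)\,B'_{\tau,j-1}\ .
\]
By \eqref{eq:ratio} and $\|B_{0,n}\|\le\|B_{\tau,n}\|\|B_{0,\tau}\|$, we have $\|B_{j,n}\|\le e^{-\lambda(j-\tau)+o(j)}\|B_{\tau,n}\|$. By (R1) for $(A'_k)$, the $j$-th term then has norm at most $\theta^je^{o(j)}\|B_{\tau,n}\|$, uniformly in $\tau$ and $n$. For a large fixed $\tau$ we obtain $\|B'_{\tau,n}\|\ge\frac12\|B_{\tau,n}\|$ for all $n\ge\tau$. Thus $(A'_k)_{k>\tau}$ is regular, and (a) finishes the proof.
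\end{proof}

\begin{theorem}\label{thm:kick}
Let $T$ be $C^2$ near a compact convex set $\mathcal K\subset H$. Suppose that, for $x\in\mathcal K$, the operator $DT(x)$ is compact with dense range and $\|Q\,DT(x)\|\le1/4$. Let $\chi_1,\chi_2,\dots$ be independent and uniform on a ball $\mathcal B$ of $F$, with $T(\mathcal K)+\mathcal B\subset\mathcal K$. Then every $x\in\mathcal K$ is almost surely regular for the maps $T_k=T+\chi_k$.
\end{theorem}

\begin{proof}
Let $g(x)$ be the probability that $x$ is regular, and view its orbit $(x_k)$ as a Markov chain. By Lemma \ref{lem:pert}(a), regularity is a shift-invariant event. Hence $g(x)=\E[g(x_k)]$ for every $k$.

We show that $g$ is Lipschitz, using the coupling of low modes familiar from randomly forced equations \cite{ks}. If two copies of the chain are at distance $d$, their next kicks can be coupled so that the next states have equal low modes, except with probability $Cd$. On success the distance falls to at most $d/4$. So chains from $x$ and $x'$ can be coupled to satisfy $|x_k-x'_k|\le4^{-k}|x-x'|$ for all $k$, with probability at least $1-C'|x-x'|$. On this event both orbits are regular or neither is, by Lemma \ref{lem:pert}(b). Thus $|g(x)-g(x')|\le C'|x-x'|$.

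The chain is Feller on a compact set. The Ces\`aro averages of the laws of $x_k$ therefore converge weakly, along a subsequence, to a stationary law $\bar\mu$. By continuity $g(x)=\int g\,d\bar\mu$, and this equals $1$ by Proposition \ref{prop:stat}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Adaptive Gaussian Moves}

Here (A1--2) are not needed, and $F$ is the window of modes on which a sampler adapts. Let $\mu=\pi(p)\,dp\otimes\mu_Q$, where $\pi$ is any density on $F$ and $\mu_Q$ is a centred Gaussian measure on $QH$. The case $Q=0$ is allowed. Fix $\rho\in[0,1)$.

A \emph{Gaussian-move sampler} with budget $J$ and floor $\tau\in(0,1]$ generates at most $J$ points and returns one of them. It begins with a fixed number of prior draws. For each later point it chooses an earlier point $v$, a vector $a\in F$ and a covariance $\Sigma\succeq\tau^2I$ on $F$, in any way based on the data and the past. It then generates
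\begin{equation}\label{eq:prop}
a+\Sigma^{1/2}W+\rho\,Qv+(1-\rho^2)^{1/2}W'\ ,
\end{equation}
with fresh independent $W\sim\mathcal N(0,I_F)$ and $W'\sim\mu_Q$. This class contains the practical and perfect Navier--Stokes samplers of \cite{bjkt,kantas}, with any tempering, resampling and acceptance rules, as long as the tuned covariances respect the floor. When $Q=0$ it contains random walk and Langevin proposals.

We measure how distinguishable two independent orbits are by
\[
\beta_n=\iint\exp\Big(-\frac18\sum_{k=0}^n|h(u_k)-h(u'_k)|^2\Big)\,\mu(du)\,\mu(du')\ .
\]

\begin{theorem}\label{thm:lower}
Suppose that $\beta_n=O(e^{-cn})$ with $c>0$. For Gaussian-move samplers with $\tau_n=e^{-o(n)}$ and $J_n\le\exp\{c(1-\rho^2)n/20\}$,
\[
\E\,\|\Law(\hat U\mid Y)-\eta_n\|_{\TV}\longrightarrow1\ .
\]
Suppose also that the sampler returns $\hat Z\ge0$ with $\E[\hat Zg(\hat U)\mid Y]=Z(Y)\,\eta_n(g)$ for bounded $g$, as the perfect sampler does. Then $\hat Z/Z(Y)\to0$ in probability.
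\end{theorem}

\begin{proof}
Fix $y$, and let $v^j$ be the $j$-th point; we may pad the run so that there are exactly $J$. We first prove by induction that $Qv^j$ has a density $g_j$ with respect to $\mu_Q$, and that
\[
\|g_j\|_2\le M:=J^{2\rho^2/(1-\rho^2)}\ .
\]
For prior draws $g_j=1$. For later points, the high modes of the chosen parent have a density $g\le\sum_{i<j}g_i$, so $\|g\|_2\le JM$. The density $g_j$ is the image of $g$ under the Ornstein--Uhlenbeck operator with correlation $\rho$. This operator is a contraction from $L^{1+\rho^2}(\mu_Q)$ to $L^2(\mu_Q)$ \cite{nelson}. Interpolating with $\|g\|_1=1$,
\[
\|g_j\|_2\le\|g\|_{1+\rho^2}\le(JM)^{2\rho^2/(1+\rho^2)}=M\ .
\]

Now define
\[
\mathcal E_y=\Big\{v:\ \pi(Pv)\ge e^{-cn/8}\ ,\ \ \mu\big(v':\ell(y\mid v')\ge\ell(y\mid v)\big)\le e^{-cn/2}\Big\}\ .
\]
The second condition implies $\mu(\mathcal E_y)\le e^{-cn/2}$. Given the past, the low modes in \eqref{eq:prop} are independent of the high modes and have density at most $\tau^{-m}$. On $\mathcal E_y$, the law of $v^j$ is therefore dominated by $\tau^{-m}e^{cn/8}g_j(Qv)\,\mu(dv)$; this also holds for prior draws. The Cauchy--Schwarz inequality and a union bound give
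\[
\PP(\hat U\in\mathcal E_Y)\le JM\,\tau^{-m}e^{cn/8}e^{-cn/4}\le\tau^{-m}e^{cn/10-cn/8}\longrightarrow0\ .
\]

On the other hand,
\[
\E\,\mu\big(v':\ell(Y\mid v')\ge\ell(Y\mid u)\big)\le\E\int\Big(\frac{\ell(Y\mid v')}{\ell(Y\mid u)}\Big)^{1/2}\mu(dv')=\beta_n\ .
\]
By Markov's inequality, and since $\pi(Pu)>0$ almost surely, $\E[\eta_n(\mathcal E_Y^c)]=\PP(u\notin\mathcal E_Y)\to0$. This proves the first claim. For the second, $\E[(\hat Z/Z)1\{\hat U\notin\mathcal E_Y\}]=\E[\eta_n(\mathcal E_Y^c)]\to0$, while $\PP(\hat U\in\mathcal E_Y)\to0$.
\end{proof}

Under these hypotheses, a perfect sampler with polynomially many moves per particle cannot have relative variance $O(n/N)$ over long horizons. This does not conflict with the limit theorems of \cite{bjkt}, in which $n$ is fixed.

\subsection{Arbitrary Algorithms}

\begin{prop}\label{prop:black}
There are $L,c>0$ with the following property for all large $n$. Consider a randomised algorithm that accesses the maps $T_k$ only through their values and derivatives at points of its choice. If it has $\Err\le1/2$ for every model on $H=F=\R^2$ satisfying (A1--2) with constant $L$, then it makes at least $e^{cn}$ evaluations in the worst case.
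\end{prop}

\begin{proof}
The construction is given in the Appendix.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Verifying the Assumptions for Navier--Stokes}

We use the following classical properties of the two-dimensional equations with smooth forcing; see \cite{bv,ks}.
\begin{itemize}
\item[(N1)] $|\Psi(x)|\le e^{-\nu\delta}|x|+C$.
\item[(N2)] $\Psi$ is $C^2$ from $H$ into the Sobolev space $W^{2,2}$, and $\Psi$, $D\Psi$, $D^2\Psi$ are bounded on bounded sets.
\item[(N3)] If $x\in H\cap W^{s,2}$ for some $s>0$, then $D\Psi(x)$ has dense range in $H$.
\end{itemize}
Property (N3) is backward uniqueness for the adjoint linearised equation \cite{bardos}. Its lower-order terms are bounded by $C\|v(t)\|_\infty$ times the $W^{1,2}$ norm of the unknown, and $\|v(t)\|_\infty$ is square integrable in time for such $x$.

\begin{theorem}\label{thm:ns}
Consider the model of Section \ref{sec:exns}, with any viscosity, observation points and positive noise level. There is a space $F_0$, spanned by finitely many Fourier modes and depending only on $(\nu,\delta,f)$, with the following property. Suppose that either
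\begin{itemize}
\item[(a)] $\chi_k\equiv0$ and $\mu$-almost every $u$ is regular; or
\item[(b)] the known kicks are independent draws from the uniform law on a centred ball of $F_0$, of any radius in $(0,1]$.
\end{itemize}
Then for every $\eps>0$ the algorithm, applied to a cut-off of the dynamics, has $\limsup_n\Err\le\eps$ with $e^{o(n)}$ particles. In case (b) this holds for almost every sequence of kicks. The error is relative to the posterior of the original model.
\end{theorem}

\begin{proof}
By (N1) there is $R_0$ such that, for kicks of norm at most $1$, every centred ball $B_R$ with $R\ge R_0$ is invariant and every orbit enters $B_{R_0}$. By (N2), $D\Psi(x)$ is compact on $H$. Moreover, on any bounded set, $\|Q\,D\Psi\|$ tends to zero uniformly as $P$ increases through the Fourier projections. Choose $F_0$ so that this norm is at most $1/4$ on $B_{R_0}$.

In case (b), let $\mathcal B$ be the ball of kicks and $\mathcal K$ the closed convex hull of $\Psi(B_{R_0})+\mathcal B$. This set is bounded in $W^{2,2}$, hence compact in $H$. It is contained in $B_{R_0}$, hence invariant. By (N3), Theorem \ref{thm:kick} applies on $\mathcal K$. Every orbit enters $\mathcal K$ by a time depending only on $|u|$. Since $\alpha>1$, prior draws almost surely lie in $W^{s,2}$ for some $s>0$, and so do all later states. By (N3) and Lemma \ref{lem:pert}(a), $\mu$-almost every $u$ is almost surely regular. By Fubini's theorem, for almost every sequence of kicks, $\mu$-almost every $u$ is regular.

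In both cases, choose $R\ge R_0$ with $\mu(B_R^c)\le\eps/16$. Let $\vartheta$ be smooth, compactly supported and equal to $1$ on $[0,R^2+1]$. Replace $\Psi(x)$ by $\Psi(\vartheta(|x|^2)x)$ in both $T_k$ and $h$. By (N2) and the embedding of $W^{2,2}$ in the continuous functions, the new model satisfies (A1) for all large Fourier projections. The prior is diagonal in the Fourier basis, so (A2), and hence (A3), holds.

Orbits from $B_R$, and their derivatives, are unchanged. Theorem \ref{thm:subexp} thus gives $\limsup_n\Err\le4\mu(B_R^c)+\eps/2$ for the new model. The two laws of $(u,Y)$ are within $\mu(B_R^c)$ in total variation, so returning to the original model adds at most $4\mu(B_R^c)$.
\end{proof}

\subsection{The Lorenz System}

Let $f$ now denote the Lorenz vector field and $\phi^t$ its flow. We use the following facts, valid at the classical parameters and at nearby ones. They rest on Tucker's theorem \cite{tucker}; see \cite[Section 2]{amv}.
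\begin{itemize}
\item[(L1)] The attractor has a compact forward-invariant neighbourhood $U$ in which the only zero of $f$ is the hyperbolic equilibrium at the origin. On $U$ there is a continuous invariant line field $E^s$ that is uniformly exponentially contracted. The induced maps on the planes $\R^3/E^s$ expand area uniformly and exponentially.
\item[(L2)] Orbits in $U$ that do not converge to the origin return repeatedly to a transversal section at positive distance from it. A $C^1$ projection along stable leaves takes the return map to a two-branch map $g$ of $[-1,1]$. An iterate of $g$ is uniformly expanding, and $1/|g'|$ is H\"older on each branch. The return time from a point with projection $x$ lies between $c$ and $C(1+\log(1/|x|))$.
\end{itemize}
For such a map, the images of Lebesgue measure under the iterates $g^j$ have uniformly bounded densities \cite{keller}.

\begin{theorem}\label{thm:lorenz}
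In the Lorenz example, let $\mu$ have compact support, satisfy (A2), and give full mass to the basin of the attractor. For every $\eps>0$ there is $b<\infty$ such that the algorithm has $\Err\le\eps$, for all large $n$, with at most $n^b$ particles. The same holds for joint inference on the initial condition and the three parameters, if the joint prior satisfies these conditions and the parameters lie in a small enough neighbourhood of their classical values.
\end{theorem}

\begin{proof}
Orbits from a compact set are uniformly bounded, so (A1) holds after a cut-off. By Corollary \ref{cor:poly}, it suffices to show that $\limsup_n\log\kappa_n/\log n<\infty$ almost surely. Constants below may depend on $u$. Finitely many invertible steps do not affect this property, so we may assume $u\in U$.

\emph{Slow recurrence.} The set $\{|g^j|\le j^{-2}\}$ has measure $O(j^{-2})$. By (L2) and the Borel--Cantelli lemma, the $j$-th return time is $O(\log j)$ for almost every $u$. A passage at distance $d$ from the origin makes a return last at least $c\log(1/d)-C$, and there are $O(t)$ returns by time $t$. Hence $|f(\phi^tu)|\ge t^{-b_1}$ for some $b_1$ and all large $t$.

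Let $\bar f_k$ be the class of $f(u_k)$ in $\R^3/E^s(u_k)$. Splitting $f(u_k)$ along $E^s$ and its orthogonal complement gives
\[
|f(\phi^tu_k)|\le Ce^{-ct}+e^{Ct}|\bar f_k|\ .
\]
Taking $t=c^{-1}(b_1+1)\log k$ shows that $|\bar f_k|\ge k^{-b_2}$ for some $b_2$ and all large $k$. The quotient maps $\bar A_k$ are invertible and satisfy $\bar A_k\bar f_{k-1}=\bar f_k$, so no $\bar f_k$ vanishes. Thus $d_n:=\min(1,\min_{k\le n}|\bar f_k|)\ge cn^{-b_2}$.

\emph{Solving \eqref{eq:lin}.} Let $|r|\le1$. In the quotient, solve $\bar v_k=\bar A_k\bar v_{k-1}+\bar r_k$ backwards from $\bar v_n=0$. The signed areas $a_k=\bar f_k\wedge\bar v_k$ satisfy $a_k=(\det\bar A_k)a_{k-1}+O(1)$ and $a_n=0$. They are bounded, by area expansion. Write $\bar v_k=t_k\bar f_k+\bar v_k^\perp$ with $\bar v_k^\perp\perp\bar f_k$. Then $|\bar v_k^\perp|\le C/d_n$, and
\[
(t_k-t_{k-1})\bar f_k=\bar A_k\bar v_{k-1}^\perp+\bar r_k-\bar v_k^\perp\ .
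\]
So $|t_k-t_{k-1}|\le C/d_n^2$, and $|\bar v_k|\le Cn/d_n^2$. Lift each $\bar v_k$ to the orthogonal complement of $E^s$. The residual that remains lies in $E^s$ and has entries $O(n/d_n^2)$. Solving for it forwards preserves this order, by contraction. Hence $\kappa_n\le Cn^{3/2}d_n^{-2}$.

\emph{Unknown parameters.} Add the parameters to the state, with the identity as their dynamics. In \eqref{eq:lin}, solve their components by summing the residuals, which gives a vector of norm at most $n|r|$. Its effect on the other components is an additional residual of norm at most $Ln|r|$. The extended condition number is therefore at most $Cn(1+\kappa_n)$, and Fubini's theorem completes the proof.
\end{proof}

\subsection{An Unconditional Separation}

\begin{prop}\label{prop:logistic}
In the logistic example, $\mu(\kappa_n>K)\le Cn/K$ and $\beta_n=O(e^{-cn})$ for some $c>0$. Thus the algorithm has $\Err\le\eps$ with a number of particles polynomial in $n/\eps$. The perfect sampler whose random walk variance is a fixed positive multiple of the current posterior variance needs exponentially many proposals, with no floor imposed.
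\end{prop}

\begin{proof}
Write $u_k=-\cos(2\pi\theta_k)$ with $\theta_k=2^k\theta_0\bmod1$, where $\theta_0$ has a bounded density. Then
\[
A_{j,k}=2^{k-j}\sin(2\pi\theta_k)/\sin(2\pi\theta_j)\ .
\]
Solving \eqref{eq:lin} backwards from $v_n=0$ gives $\kappa_n\le1/\min_{k\le n}|\sin(2\pi\theta_k)|$. A union bound proves the first estimate.

For two independent uniform angles, consider the events $\{\theta_k\in[0,\frac18),\ \theta'_k\in[\frac12,\frac58)\}$ for $k=0,3,6,\dots$ They are independent and have probability $1/64$. Each forces $|u_k-u'_k|\ge\sqrt2$. As the density of $\theta_0$ is bounded, $\beta_n$ decays exponentially.

Finally, $u$ and $-u$ have the same image, so the likelihood ratio between them depends on the data only through $y_0$. Conditioning on $|u|$ gives $\mathrm{Var}_{\eta_k}(u)\ge c(y_0)\,\eta_k(u^2)$ with $c(y_0)>0$. The martingale $\eta_k(u^2)$ converges to $\E[u^2\mid Y_0,Y_1,\dots]>0$. The posterior variances are thus almost surely bounded away from zero. A floor $\tau_n=1/n$ is then inactive with probability tending to one, and Theorem \ref{thm:lower} applies.
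\end{proof}

\section{Summary}\label{sec:summ}

For data drawn from a smooth model with regular orbits, sensitivity to initial conditions does not make Bayesian computation exponentially expensive. It can do so for samplers whose Gaussian moves keep a variance of at least $e^{-o(n)}$, however these moves are tuned.

The bounds concern the order of growth in $n$. Their constants and exponents depend on the number of non-contracting modes, and they do not give practical particle numbers for turbulent flows. Three questions remain open here. The first is regularity under the Gaussian prior for steadily forced Navier--Stokes. The second is a rate in the term $o(n)$ of Theorem \ref{thm:ns}; by Lemma \ref{lem:det}, bounds on the fluctuations of finite-time volume growth would supply one. The third is whether Theorem \ref{thm:lower} extends to practical samplers whose empirical covariances are allowed to become exponentially small.

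\appendix

\section{Proof of Proposition \ref{prop:black}}

Let $d=\lfloor c'n\rfloor$, with $c'>0$ small. Divide $[0,1]$ into $2^d$ equal cells. Fix a smooth $\psi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[0.01,0.99]$. For labels $g_0,\dots,g_{2^d-1}\in[-1,1]$, put $g(a)=\sum_ig_i\,\psi(2^da-i)$. Take the uniform prior on $[0,1]^2$, $h(a,b)=b$, and
\[
T_k(a,b)=\begin{cases}(a,\,4^{-d}g(a))&k=1\ ,\\(a,\,2b)&2\le k\le2d+1\ ,\\(a,\,1-2b^2)&k>2d+1\ .\end{cases}
\]
Multiply these maps and $h$ by a fixed smooth cut-off equal to $1$ on $[-2,2]^2$. Then (A1--2) hold with an absolute constant $L$. At time $2d+1$ the second coordinate equals $g(a)$, and it then follows the logistic map. Draw the labels independently and uniformly.

Call the \emph{core} of a cell the part on which its bump equals $1$. Each core has mass $w=0.98\cdot2^{-d}$. Let $p_i$ be the density of the data given that $a$ lies in core $i$. Let $u'$ be a posterior draw, conditionally independent of $u$. For $i\ne j$ we have $Z\ge w(p_i+p_j)\ge w\sqrt{p_ip_j}$, so
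\[
\PP\big(u\in\text{core }i,\ u'\in\text{core }j\mid g\big)=\int\frac{w^2p_ip_j}{Z}\,dy\le w\int\sqrt{p_ip_j}\,dy\ .
\]
Discarding the observations before time $2d+1$ can only increase the last integral. Its mean over the labels is therefore at most the coefficient $\beta_{n-2d-1}$ of the logistic example with $s=1$. The sum over $i\ne j$ is at most $2^d\beta_{n-2d-1}$, which tends to zero for small $c'$ by Proposition \ref{prop:logistic}. Thus $u$ and $u'$ lie in the same cell with probability at least $0.96-o(1)$. An algorithm with $\Err\le1/2$ must return a point in the cell $I$ of $u$ with probability at least $0.4$, for large $n$.

Let $g'$ be obtained from $g$ by redrawing the label $g_I$. Then $I$ is uniform and independent of $(g',Y)$. Run the algorithm on $Y$ with the maps built from $g'$, allowing at most $J$ evaluations. It touches cell $I$, by an evaluation or by its output, with probability at most $(J+1)2^{-d}$. If it does not, its run coincides with the run on the true maps. Hence $J+1\ge0.4\cdot2^d$. \qed

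\end{document}
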